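\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label=(\roman*)}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sol}{\mathbb{S}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Concave Solution Branches and Uniquely Solvable Linearizations\\
for Obstacle-Type Quasi-Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study monotone and concave fixed-point equations that describe elliptic and parabolic quasi-variational inequalities of obstacle type. Christof and Wachsmuth proved that the maximal solution of such an equation is Hadamard directionally differentiable with respect to the parameter. Under the same hypotheses, we show that every solution lies on a concave, Hadamard directionally differentiable branch, and that the minimal solution map is one of these branches. We then prove an alternative: either a solution is the endpoint of a curve of smaller solutions, or its linearized equation is uniquely solvable in the order ideal that the solution generates. The second case always holds for the minimal solution and for isolated solutions. In this case, the linearized equation yields the derivative at all but countably many points of each segment of parameters, and at the remaining points through a one-sided limit. No smallness, compactness, or continuity of the obstacle map is needed, and an example shows that exceptional points do occur. For impulse control with positive fixed cost and continuous subadditive variable cost on a convex domain, we identify the derivative with the unique bounded solution of the linearized equation at every nonnegative right-hand side in $L^q$, $q>\max(1,d/2)$.
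\end{abstract}

\section{Introduction and summary of results}\label{sec:1}

This paper investigates how the solutions of the fixed-point equation
\begin{equation}\label{F}\tag{F}
y\in L^2_+(X),\qquad y=\Psi(y,u)
\end{equation}
depend on a parameter $u$ from a convex set $U$. The map $\Psi$ is nonnegative, nondecreasing in $y$, and jointly concave in the pointwise sense; see Assumption~\ref{ass:st}. The solution set $\Sol(u)$ has a smallest element $m(u)$ and a largest element $M(u)$, and it may be a continuum. We ask which solutions can be differentiated with respect to $u$, and when the derivative in a direction $h$ is determined by the linearized equation
\begin{equation}\label{L}\tag{L}
\zeta=\Psi'((y,u);(\zeta,h)).
\end{equation}

The motivating case is $\Psi(y,u)=S(\Phi(y),u)$, where $S(p,u)$ solves an obstacle problem with upper obstacle $p$ and right-hand side $u$. Then \eqref{F} is a quasi-variational inequality (QVI) with obstacle map $\Phi$. The standard example, from impulse control \cite{Ben}, asks for $y\in H^1_0(\Omega)$ with
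\begin{equation}\label{eq:imp}
0\le y\le\Theta(y),\qquad
\langle-\Delta y+f(y)-u,v-y\rangle\ge0\quad\forall v\in H^1_0(\Omega),\ v\le\Theta(y),
\end{equation}
where
\begin{equation}\label{eq:Theta}
\Theta(y)(x):=\kappa+\essinf_{z\in\Omega,\ z\ge x}\big(c_0(z-x)+y(z)\big).
\end{equation}

The closest earlier work, and the source of our setting, is the paper \cite{CW} of Christof and Wachsmuth. For parameters in $L^\infty$ that are bounded away from zero, they show that $m$ and $M$ are locally Lipschitz continuous and that $M$ is Hadamard directionally differentiable \cite[Theorem~3.2, Corollary~4.4]{CW}. They point out that their differentiability argument does not apply to $m$. Their characterization of the derivative \cite[Theorem~5.4]{CW} requires bounded solutions and a stronger form of concavity, which together force $m=M$. It identifies the derivative as the smallest of certain generalized solutions of \eqref{L} and, under an additional semicontinuity condition, as the smallest ordinary solution. That condition is not available for \eqref{eq:imp}. They also give an example with a continuum of solutions in which \eqref{L} carries no information about $M'$.

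The other differentiability results for QVIs that we know of rest on different hypotheses; see, e.g., \cite{AHR19,W}. For extremal solutions, \cite{AHR22} treats signed directions. The strongest result on $m$ appears to be \cite[Theorem~2.4]{AHRW}. It gives Hadamard differentiability in the energy space, with a uniquely solvable linearized QVI, for elliptic problems whose obstacle map is completely continuous, directionally differentiable, and locally Lipschitz with a small constant. These hypotheses make the solution in question isolated. Recently, \cite[Theorem~3.6]{BC} established the directional differentiability of certain functions of the solution of a nonexpansive equation, assuming a weak-star Hadamard differentiability of the fixed-point map.

We keep the concavity hypothesis of \cite{CW} and obtain the following results. Here, $I(y)$ denotes the space of all $\zeta$ with $|\zeta|\le Cy$ for some constant $C$.

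\begin{itemize}[leftmargin=0.65cm]
\item \textbf{(Differentiable branches through all solutions)}
The map $m$ is concave, and every solution of \eqref{F} lies on a concave selection of $\Sol$. Under the hypotheses of \cite[Corollary~4.4]{CW}, the conclusion of that result holds for $m$ and for these selections. (See Theorems~\ref{th:branch} and~\ref{th:Had}.)

\item \textbf{(An alternative for the linearized equation)}
At a solution $y$, either \eqref{L} obeys a comparison principle in $I(y)$, or a Lipschitz curve of smaller solutions ends in $y$. In the second case, uniqueness for \eqref{L} fails at all but countably many points of the curve. The first case holds at $m(u)$, even if $m(u)$ belongs to a continuum of solutions, and at every isolated solution. (See Theorem~\ref{th:alt}.)

\item \textbf{(Characterization of derivatives)}
In the first case, \eqref{L} has exactly one solution in $I(y)$. It equals the derivative at all but countably many points of each segment, and a one-sided limit gives the derivative at the other points. This needs none of the three additional hypotheses of \cite[Theorem~5.4]{CW} named above. Semicontinuity removes the exceptional points, and without it they can occur. In the second case, $M'$ is a limit of solutions of regularized linearized equations, provided that $\Psi$ is continuous along decreasing sequences. (See Theorems~\ref{th:char} and~\ref{th:reg} and Section~\ref{sec:6.1}.)

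\item \textbf{(Impulse control)}
For $\kappa>0$, the solution map of \eqref{eq:imp} is locally Lipschitz continuous and Hadamard directionally differentiable on the whole cone $L^q_+(\Omega)$, $\max(1,d/2)<q<\infty$. If $\Omega$ is convex and $c_0$ is continuous and subadditive, then its derivative is the unique bounded solution of \eqref{L} at every point. (See Theorem~\ref{th:imp}.)
\end{itemize}

Several of our arguments have relatives elsewhere. Passing concavity to a fixed point by iteration is a standard device in dynamic programming. In finite dimensions, the relation between the fixed points of a convex monotone map and those of its linearizations is described by the critical graph theory of \cite{AG,AGL}. For nonexpansive maps, \cite{AGN} derives uniqueness of a fixed point from uniqueness for the linearization under a compactness condition. We mainly need the opposite implication, and we prove it without continuity or compactness.

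\subsection*{Content of the remaining sections}
Section~\ref{sec:2} fixes the setting and collects elementary tools. Section~\ref{sec:3} constructs the branches and differentiates them. Section~\ref{sec:4} proves the alternative, and Section~\ref{sec:5} uses it to characterize the derivatives. Section~\ref{sec:6} treats discrete examples, impulse control, and a parabolic QVI.

\section{Preliminaries}\label{sec:2}

\subsection{Notation and standing assumptions}

Let $(X,\Sigma,\mu)$ be a complete measure space. Inequalities between functions, and hence monotonicity and concavity of maps into $L^2(X)$, are understood $\mu$-a.e. A subscript $+$ denotes the nonnegative cone, and $[v,w]$ denotes an order interval. For $y\in L^2_+(X)$, we set
\[
I(y):=\{\zeta\in L^2(X)\mid |\zeta|\le Cy\text{ for some constant }C\}.
\]
Recall that every nonempty order-bounded subset of $L^2(X)$ has a supremum and an infimum. For families indexed by a real number, a.e.\ convergence means a.e.\ convergence along every sequence of indices. The following is assumed throughout.

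\begin{assumption}[standing assumptions]\label{ass:st}
The set $U$ is a nonempty convex subset of a real vector space. The map $\Psi\colon L^2_+(X)\times U\to L^2_+(X)$ is jointly concave and nondecreasing in its first argument. For each $u\in U$, there is $b(u)\in L^2_+(X)$ with $\Psi(v,u)\le b(u)$ for all $v\in L^2_+(X)$.
\end{assumption}

Under \cite[Assumption~4.1]{CW}, this holds for $\Psi(v,u)=S(\Phi(v),u)$, with $b(u)$ the value of $S(\cdot,u)$ at the largest obstacle.

\subsection{Subsolutions, supersolutions, and concave curves}

We call $v\in L^2_+(X)$ a \emph{subsolution} for $u$ if $v\le\Psi(v,u)$, and a \emph{supersolution} for $u$ if $v\ge\Psi(v,u)$. The set
\[
K:=\{(v,u)\in L^2_+(X)\times U\mid v\le\Psi(v,u)\}
\]
is convex and contains $\{0\}\times U$. Subsolutions for $u$ lie below the supersolution $b(u)$, and by monotonicity every supremum of subsolutions is a subsolution. For $(v,u)\in K$, Tarski's theorem \cite{Tar} on the complete lattice $[v,b(u)]$ shows that
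\[
R(v,u):=\inf\{w\mid w\ge v,\ w\text{ is a supersolution for }u\}
\]
solves \eqref{F}. Clearly, $R$ is nondecreasing in $v$. In particular, $m(u)=R(0,u)$ lies below all supersolutions. By the same theorem, $M(u)$ is the supremum of all subsolutions.

\begin{lemma}[extrapolation]\label{lem:extra}
Let $w$ be a supersolution and $z$ a subsolution for $u$. If $a\ge0$ and $w_a:=w-a(z-w)\ge0$, then $w_a$ is a supersolution for $u$.
\end{lemma}

\begin{proof}
Since $(1+a)w=w_a+az$, concavity gives
\[
w_a+az\ge(1+a)\Psi(w,u)\ge\Psi(w_a,u)+a\Psi(z,u)\ge\Psi(w_a,u)+az.\qedhere
\]
\end{proof}

\begin{lemma}[derivatives of concave curves]\label{lem:curve}
Let $[0,1]\ni t\mapsto y_t\in L^2_+(X)$ be concave. For $t\in(0,1)$, the right and left derivatives $\dot y_t^+$ and $\dot y_t^-$ exist a.e.\ and in $L^2(X)$, and
\begin{equation}\label{eq:slopes}
-\frac{y_t}{1-t}\le\frac{y_s-y_t}{s-t}\le\dot y_t^+\le\dot y_t^-\le\frac{y_t-y_r}{t-r}\le\frac{y_t}{t}
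\qquad\text{for }0\le r<t<s\le1.
\end{equation}
In particular, $I(y_t)$ contains $\dot y_t^\pm$ and the whole curve. Moreover, $\dot y_t^+=\dot y_t^-$ for all but countably many $t$.
\end{lemma}

\begin{proof}
Difference quotients of a concave curve are nonincreasing in both endpoints. Together with $y_0,y_1\ge0$ and dominated convergence, this gives the derivatives and \eqref{eq:slopes}. Put $j_t:=\dot y_t^--\dot y_t^+\ge0$. If $E$ is a finite subset of $[r,s]\subset(0,1)$, then $\sum_{t\in E}j_t\le\dot y_r^--\dot y_s^+$ by \eqref{eq:slopes}. Since the $j_t$ are nonnegative,
\[
\sum_{t\in E}\|j_t\|_{L^2}^2\le\Big\|\sum_{t\in E}j_t\Big\|_{L^2}^2\le\|\dot y_r^--\dot y_s^+\|_{L^2}^2 .
\]
The bound does not depend on $E$, so only countably many $j_t$ are nonzero.
\end{proof}

\section{Hadamard directional differentiability via concave branches}\label{sec:3}

The concavity of $M$ follows directly from the convexity of $K$; this is \cite[Proposition~4.2]{CW}. To reach the other solutions, we show that $R$ is concave. As $\Psi$ need not be continuous, we use Zorn's lemma in place of an iteration.

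\begin{proposition}[concavity of $R$]\label{prop:R}
The map $R\colon K\to L^2_+(X)$ is concave.
\end{proposition}

\begin{proof}
Let $(v_i,u_i)\in K$, $i=1,2$, and $\lambda\in(0,1)$. Put $u:=\lambda u_1+(1-\lambda)u_2$ and $z:=R(\lambda v_1+(1-\lambda)v_2,u)$. Order the set
\[
Z:=\{(w_1,w_2)\mid v_i\le w_i\le\Psi(w_i,u_i)\text{ for }i=1,2,\ \ \lambda w_1+(1-\lambda)w_2\le z\}
\]
componentwise. It contains $(v_1,v_2)$. The componentwise supremum of a nonempty chain in $Z$ is a pair of subsolutions. Any two members $(w_1,w_2)$ and $(w_1',w_2')$ of the chain are comparable, so $\lambda w_1+(1-\lambda)w_2'\le z$. Taking the supremum first over $w_1$ and then over $w_2'$, we see that the supremum of the chain belongs to $Z$. Thus $Z$ has a maximal element $(w_1,w_2)$.

The functions $\Psi(w_i,u_i)\ge w_i$ are again subsolutions, and
\[
\lambda\Psi(w_1,u_1)+(1-\lambda)\Psi(w_2,u_2)\le\Psi(\lambda w_1+(1-\lambda)w_2,u)\le\Psi(z,u)=z.
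\]
Maximality forces $w_i=\Psi(w_i,u_i)$. Hence $R(v_i,u_i)\le w_i$, and $\lambda R(v_1,u_1)+(1-\lambda)R(v_2,u_2)\le z$.
\end{proof}

\begin{definition}[branch]
A \emph{branch} is a concave map $\sigma\colon U\to L^2_+(X)$ with $\sigma(u)\in\Sol(u)$ for all $u\in U$.
\end{definition}

For Lipschitz estimates, the parameter set needs some structure.

\begin{assumption}[additional assumptions for Lipschitz estimates]\label{ass:Lip}
The set $U$ is contained in $L^\infty_+(Y)$ for a complete measure space $Y$, and $\lambda U\subset U$ for all $\lambda\in(0,1]$. The map $\Psi$ is also nondecreasing in its second argument.
\end{assumption}

This is implied by \cite[Assumption~3.1]{CW}. When it holds, we write $U_\oplus$ for the set of those $u\in U$ that are bounded below by a positive constant.

\begin{theorem}[every solution lies on a branch]\label{th:branch}
The maps $m$ and $M$ are branches. For all $\bar u\in U$ and $\bar y\in\Sol(\bar u)$, there is a branch $\sigma$ with $\sigma(\bar u)=\bar y$. Under Assumption~\ref{ass:Lip}, $m$ and $M$ are nondecreasing, and $\sigma$ can be chosen nondecreasing.
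\end{theorem}

\begin{proof}
The map $m=R(0,\cdot)$ is concave by Proposition~\ref{prop:R}, and $M$ is concave since $K$ is convex. Define
\[
\ell(u):=\max\{\lambda\in[0,1]\mid(\lambda\bar y,u)\in K\},\qquad\sigma(u):=R(\ell(u)\bar y,u).
\]
The maximum exists because suprema of subsolutions are subsolutions. The convexity of $K$ makes $\ell$ concave. Since $R$ is concave and nondecreasing in its first argument, $\sigma$ is a branch. From $\ell(\bar u)=1$, we get $\sigma(\bar u)=\bar y$.

Let Assumption~\ref{ass:Lip} hold and let $u_1\le u_2$. Subsolutions for $u_1$ are subsolutions for $u_2$, so $M(u_1)\le M(u_2)$ and $\ell(u_1)\le\ell(u_2)$. Solutions for $u_2$ are supersolutions for $u_1$, so $m(u_1)\le m(u_2)$ and $\sigma(u_1)\le\sigma(u_2)$.
\end{proof}

Once concavity is known, differentiability follows by the scaling and monotone convergence arguments that \cite{CW} uses for $M$.

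\begin{theorem}[Lipschitz continuity and Hadamard directional differentiability]\label{th:Had}
Let Assumption~\ref{ass:Lip} hold and let $\sigma$ be a nondecreasing branch, for instance $\sigma=m$. Let $u\in U$ satisfy $u\ge2c$ for a constant $c>0$.
\begin{enumerate}
\item For all $u_1,u_2\in U$ with $\|u_i-u\|_{L^\infty(Y)}\le c$, we have
\begin{equation}\label{eq:Lip}
|\sigma(u_1)-\sigma(u_2)|\le\frac2c\,\|u_1-u_2\|_{L^\infty(Y)}\,\sigma(u).
\end{equation}
\item For each $h\in\R^+(U-u)$, there is $\sigma'(u;h)\in I(\sigma(u))$ such that
\[
\frac{\sigma(u+t_nh_n)-\sigma(u)}{t_n}\to\sigma'(u;h)
\]
whenever $0<t_n\to0$, $h_n\to h$ in $L^\infty(Y)$, and $u+t_nh_n\in U$. The convergence holds a.e., in each $L^q(X)$ with $1\le q<\infty$ that contains $\sigma(u)$, and, if $\sigma(u)\in L^\infty(X)$, when tested against any function in $L^1(X)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $0<\alpha<\lambda\le1$ and $\lambda':=(\lambda-\alpha)/(1-\alpha)$. For $w\in U$, we have $\lambda w=\lambda'w+(1-\lambda')\alpha w$, so concavity and nonnegativity give $\sigma(\lambda w)\ge\lambda'\sigma(w)$. The same reasoning applies to $\Psi$. Letting $\alpha\downarrow0$, we obtain
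\begin{equation}\label{eq:hom}
\sigma(\lambda w)\ge\lambda\sigma(w),\qquad\Psi(\lambda v,\lambda w)\ge\lambda\Psi(v,w).
\end{equation}
Put $a:=\|u_1-u_2\|_{L^\infty(Y)}/c$. Then $u_1\le(1+a)u_2$, and \eqref{eq:hom} and monotonicity yield $\sigma(u_1)\le(1+a)\sigma(u_2)$. Likewise, $u_2\le2u$ yields $\sigma(u_2)\le2\sigma(u)$. Thus $\sigma(u_1)-\sigma(u_2)\le2a\sigma(u)$, and (i) follows by symmetry.

The quotients $(\sigma(u+th)-\sigma(u))/t$ increase as $t\downarrow0$. By (i), they are dominated by a multiple of $\sigma(u)$ for small $t$, so they converge a.e.\ to an element of $I(\sigma(u))$. For large $n$, replacing $h$ by $h_n$ changes the quotient by at most $(2/c)\|h_n-h\|_{L^\infty(Y)}\sigma(u)$. Dominated convergence gives (ii).
\end{proof}

\section{An alternative for the linearized equation}\label{sec:4}

Only Assumption~\ref{ass:st} is used in this section. Fix $(y,u)\in L^2_+(X)\times U$. For $\zeta\in I(y)$ and $h\in\R^+(U-u)$, the quotients
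\[
Q_t(\zeta,h):=\frac{\Psi(y+t\zeta,u+th)-\Psi(y,u)}{t}
\]
are defined for small $t>0$ and increase as $t\downarrow0$. Their a.e.\ limit has values in $(-\infty,\infty]$ and is denoted by $\Psi'((y,u);(\zeta,h))$, or by $D(\zeta,h)$ if the base point is clear. It is nondecreasing in $\zeta$ and positively homogeneous in $(\zeta,h)$. Concavity gives $Q_t(\zeta_1+\zeta_2,h_1+h_2)\ge Q_{2t}(\zeta_1,h_1)+Q_{2t}(\zeta_2,h_2)$, and therefore
\begin{equation}\label{eq:super}
D(\zeta_1+\zeta_2,h_1+h_2)\ge D(\zeta_1,h_1)+D(\zeta_2,h_2).
\end{equation}

The chain rule can fail for these pointwise derivatives; see Section~\ref{sec:6.1}. The next lemma replaces it.

\begin{lemma}[one-sided chain rules]\label{lem:chain}
Let $u,u+h\in U$ and $u_t:=u+th$, and let $[0,1]\ni t\mapsto y_t\in\Sol(u_t)$ be concave. Then, for $t\in(0,1)$ and with base point $(y_t,u_t)$,
\[
\dot y_t^+\le D(\dot y_t^+,h),\qquad\dot y_t^-\ge D(\dot y_t^-,h).
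\]
The first inequality also holds for $t=0$ if the a.e.\ right derivative $\dot y_0^+$ belongs to $I(y_0)$.
\end{lemma}

\begin{proof}
For small $s>0$, we have $y_{t+s}\le y_t+s\dot y_t^+$. Thus
\[
\frac{y_{t+s}-y_t}{s}=\frac{\Psi(y_{t+s},u_{t+s})-\Psi(y_t,u_t)}{s}\le Q_s(\dot y_t^+,h),
\]
and $s\downarrow0$ gives the first inequality. For the reversed curve, it reads $-\dot y_t^-\le D(-\dot y_t^-,-h)$. By \eqref{eq:super}, $0=D(0,0)\ge D(\dot y_t^-,h)-\dot y_t^-$.
\end{proof}

\begin{definition}[isolation from below]
A solution $y\in\Sol(u)$ is \emph{isolated from below} if $\Sol(u)\cap[\lambda y,y]=\{y\}$ for some $\lambda\in(0,1)$.
\end{definition}

The solution $m(u)$ always has this property, and so does every solution that is isolated in $L^2(X)$. The property is local, but it has a global consequence. A related statement for nonexpansive maps in finite dimensions is proved in \cite{AGG}.

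\begin{lemma}[from local to global minimality]\label{lem:glob}
Let $y\in\Sol(u)$ be isolated from below. If $w$ is a supersolution for $u$ and $w\ge\alpha y$ for some $\alpha>0$, then $w\ge y$.
\end{lemma}

\begin{proof}
By convexity, $(sy,u)\in K$ for all $s\in[0,1]$. With $\lambda$ as in the definition, the solution $R(\lambda y,u)$ lies in $[\lambda y,y]$ and so equals $y$. This settles the case $\alpha\ge\lambda$. If $\alpha<\lambda$, Proposition~\ref{prop:R} and $R(0,u)\ge0$ give
\[
w\ge R(\alpha y,u)\ge\frac\alpha\lambda R(\lambda y,u)=\frac\alpha\lambda\,y.
\]
We may thus replace $\alpha$ by $\alpha/\lambda$. Finitely many such steps lead to the first case.
\end{proof}

\begin{theorem}[comparison principle or a curve of solutions]\label{th:alt}
Let $u\in U$ and $y\in\Sol(u)$.
\begin{enumerate}
\item Suppose that $y$ is isolated from below. If $h\in\R^+(U-u)$ and $\zeta_1,\zeta_2\in I(y)$ satisfy $\zeta_1\le D(\zeta_1,h)$ and $\zeta_2\ge D(\zeta_2,h)$, then $\zeta_1\le\zeta_2$. In this situation, \eqref{L} has exactly one solution in $I(y)$, and it lies in $[\zeta_1,\zeta_2]$.
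\item Suppose that $y$ is not isolated from below. Then $\gamma_s:=R(sy,u)$ defines a curve in $\Sol(u)$ with $\gamma_1=y$, $\gamma_s\ne y$ for $s\in(0,1)$, and
\[
0\le\gamma_s-\gamma_r\le2(s-r)y\qquad\text{for }1/2\le r\le s\le1.
\]
For all but countably many $s\in(0,1)$, equation \eqref{L} with base point $(\gamma_s,u)$ and $h=0$ has infinitely many solutions in $I(\gamma_s)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), put $\eta:=\zeta_2-\zeta_1$. By \eqref{eq:super}, we have for small $t>0$
\begin{equation}\label{eq:comp}
\zeta_2\ge D(\zeta_2,h)\ge D(\zeta_1,h)+D(\eta,0)\ge\zeta_1+Q_t(\eta,0).
\end{equation}
This says that $y+t\eta\ge\Psi(y+t\eta,u)$. Since $\eta\in I(y)$, we may choose $t$ so small that $y+t\eta\ge y/2$. Lemma~\ref{lem:glob} then gives $\eta\ge0$. The nondecreasing map $D(\cdot,h)$ therefore maps the nonempty complete lattice $[\zeta_1,\zeta_2]$ into itself, and it has a fixed point by Tarski's theorem. Applying the comparison to two solutions of \eqref{L} gives uniqueness.

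For (ii), note that $\gamma$ is concave and nondecreasing, and that $sy\le\gamma_s\le y$. If $\gamma_s=y$ for some $s\in(0,1)$, then $y$ is the only solution in $[sy,y]$, contrary to the hypothesis. The Lipschitz estimate follows from \eqref{eq:slopes}. By Lemmas~\ref{lem:curve} and~\ref{lem:chain} with $h=0$, the two-sided derivative $\dot\gamma_s\in I(\gamma_s)$ exists and solves \eqref{L} at $(\gamma_s,u)$ for all but countably many $s$. It is nonzero because $\dot\gamma_s\ge(y-\gamma_s)/(1-s)$. Its positive multiples are solutions as well.
\end{proof}

In particular, case (i) holds at every solution if $\Sol(u)$ is countable. We show next that it persists when the parameter moves.

\begin{proposition}[persistence of isolation from below]\label{prop:pers}
In the setting of Lemma~\ref{lem:chain}, suppose that $y_s$ is isolated from below for some $s\in[0,1)$. Then $y_t$ is isolated from below for every $t\in(0,1)$ with $y_t\in I(y_s)$. For $s>0$, this covers all $t\in(0,1)$.
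\end{proposition}

\begin{proof}
Write $t=\theta s+(1-\theta)r$ with $\theta\in(0,1)$ and $r\in[0,1]$. By concavity, $y_t\ge\theta y_s$. We claim that
\begin{equation}\label{eq:barrier}
w\text{ is a supersolution for }u_t\text{ and }w\ge\tfrac\theta2y_s
\quad\Longrightarrow\quad w\ge\theta y_s.
\end{equation}
Indeed, $(\frac\theta2y_s,u_t)=\theta(\frac12y_s,u_s)+(1-\theta)(0,u_r)\in K$. Proposition~\ref{prop:R} and Lemma~\ref{lem:glob} thus yield $w\ge R(\frac\theta2y_s,u_t)\ge\theta R(\frac12y_s,u_s)\ge\theta y_s$.

Let $w\in\Sol(u_t)\cap[y_t/2,y_t]$. Choose $a>0$ with $ay_t\le\frac\theta2y_s$ and put $w_n:=w-na(y_t-w)$. By \eqref{eq:barrier}, $w_0\ge\theta y_s$. If $w_n\ge\theta y_s$, then $w_{n+1}\ge\frac\theta2y_s\ge0$. In this case, $w_{n+1}$ is a supersolution by Lemma~\ref{lem:extra}, and \eqref{eq:barrier} gives $w_{n+1}\ge\theta y_s$. Hence $0\le na(y_t-w)\le w$ for all $n$, which forces $w=y_t$. The last assertion follows from Lemma~\ref{lem:curve}.
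\end{proof}

\section{Characterization of directional derivatives}\label{sec:5}

We can now prove the main result. The normalization $u+h\in U$ is no restriction, by positive homogeneity. For $\sigma=m$, all hypotheses of isolation from below are automatically satisfied.

\begin{theorem}[characterization by the linearized equation]\label{th:char}
Let $\sigma$ be a branch and let $u,u+h\in U$. Put $u_t:=u+th$ and $y_t:=\sigma(u_t)$.
\begin{enumerate}
\item Suppose that $y_s$ is isolated from below for one $s\in(0,1)$. Then, for every $t\in(0,1)$, equation \eqref{L} at $(y_t,u_t)$ has exactly one solution $\zeta_t$ in $I(y_t)$, and
\begin{equation}\label{eq:sand}
\dot y_t^+\le\zeta_t\le\dot y_t^-.
\end{equation}
In particular, $\sigma'(u_t;h)=\zeta_t$ for all but countably many $t\in(0,1)$.
\item Suppose that Assumption~\ref{ass:Lip} holds, that $\sigma$ is nondecreasing, that $u\in U_\oplus$, and that $y_0$ is isolated from below. Then the conclusions of (i) hold, \eqref{L} at $(y_0,u)$ has exactly one solution $\zeta_0$ in $I(y_0)$, and
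\begin{equation}\label{eq:limit}
\sigma'(u;h)=\lim_{t\downarrow0}\zeta_t\le\zeta_0.
\end{equation}
The limit is attained in all the senses listed in Theorem~\ref{th:Had}(ii).
\item In the situation of (ii), we have $\sigma'(u;h)=\zeta_0$ if, for all $w\in U$,
\begin{equation}\label{eq:sc}
0\le v_n\uparrow v\in I(y_0)\quad\Longrightarrow\quad\Psi(v_n,w)\to\Psi(v,w)\text{ a.e.}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
In (i), every $y_t$ with $t\in(0,1)$ is isolated from below by Proposition~\ref{prop:pers}. By Lemma~\ref{lem:chain}, Theorem~\ref{th:alt}(i) applies to the pair $\dot y_t^+$, $\dot y_t^-$. This gives $\zeta_t$ and \eqref{eq:sand}, and Lemma~\ref{lem:curve} gives the last assertion.

For (ii), write $y:=y_0$, $\delta_t:=(y_t-y)/t$, and $\delta:=\sigma'(u;h)\in I(y)$. Choose $C>0$ with $h\le Cu$. Then $u_t\le(1+tC)u$, so \eqref{eq:hom} and monotonicity yield
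\[
y_t\le(1+tC)y,\qquad\Psi((1+tC)y,u_t)\le(1+tC)\Psi(y,u)=(1+tC)y.
\]
The first inequality allows us to use Proposition~\ref{prop:pers} with $s=0$, so (i) applies. The second gives $D(Cy,h)\le Cy$ at the base point $(y,u)$. As $\delta\le D(\delta,h)$ by Lemma~\ref{lem:chain}, Theorem~\ref{th:alt}(i) provides a unique solution $\zeta_0$, and $\delta\le\zeta_0$. From \eqref{eq:slopes} and \eqref{eq:sand}, we obtain
\begin{equation}\label{eq:squeeze}
2\delta_{2t}-\delta_t\le\dot y_t^+\le\zeta_t\le\dot y_t^-\le\delta_t\qquad\text{for }0<t\le1/2.
\end{equation}
The outer terms are dominated by a multiple of $y$ and converge a.e.\ to $\delta$. This proves \eqref{eq:limit}.

For (iii), we pass to the limit as in the proof of \cite[Theorem~5.4]{CW}. If $0<t<s\le1$, then $y+s\delta_t\ge y_s\ge0$, and concavity gives $\delta_t=Q_t(\delta_t,h)\ge Q_s(\delta_t,h)$. Since $\delta_t\uparrow\delta$, condition \eqref{eq:sc} yields $\delta\ge Q_s(\delta,h)$. Letting $s\downarrow0$, we find $\delta\ge D(\delta,h)$. Hence $\delta$ solves \eqref{L} and equals $\zeta_0$.
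\end{proof}

Under the stronger concavity used in \cite[Section~5]{CW}, uniqueness holds in a larger class. Given a Lipschitz bound for $\Psi$ in the parameter, the restriction to $U_\oplus$ can also be removed.

\begin{assumption}[additional assumptions for bounded solutions]\label{ass:strong}
There is $\varepsilon>0$ such that $\Psi$ extends to a concave map $\{v\in L^2(X)\mid v\ge-\varepsilon\}\times U\to L^2_+(X)$ that is nondecreasing in $v$. Moreover, $M(u)\in L^\infty(X)$ for all $u\in U$.
\end{assumption}

In this situation, $D(\zeta,h)$ is defined for all $\zeta\in L^2(X)\cap L^\infty(X)$, and \eqref{eq:super} remains valid. The identity $m=M$ below is known from \cite{Lae} and \cite[Proposition~5.2]{CW}, and the proof of (ii) adapts the scaling argument used there.

\begin{corollary}[consequences of strengthened concavity]\label{cor:strong}
Let Assumption~\ref{ass:strong} hold.
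\begin{enumerate}
\item We have $m=M$. For all $u\in U$ and $h\in\R^+(U-u)$, equation \eqref{L} at $(m(u),u)$ has at most one solution in $L^2(X)\cap L^\infty(X)$.
\item Suppose that $U$ lies in a normed space and that $\|\Psi(v,u_1)-\Psi(v,u_2)\|_{L^\infty}\le\Lambda\|u_1-u_2\|$ for a constant $\Lambda>0$, all $v\in L^2_+(X)$, and all $u_1,u_2\in U$. Then $m\colon U\to L^\infty(X)$ is locally Lipschitz continuous. At every $u\in U$, the quotients in Theorem~\ref{th:Had}(ii), formed with $\sigma=m$ and with $h_n\to h$ in this norm, are bounded in $L^\infty(X)$ and converge a.e.\ to a limit $m'(u;h)$ that depends only on $u$ and $h$.
\end{enumerate}
\end{corollary}

\begin{proof}
Any $w\ge-\varepsilon$ with $w\ge\Psi(w,u)$ is nonnegative, and hence satisfies $w\ge m(u)$. By the computation in Lemma~\ref{lem:extra}, this applies to $m(u)-a(M(u)-m(u))$ for small $a>0$. Thus $M(u)=m(u)$. By \eqref{eq:comp}, it also applies to $m(u)+t\eta$ for small $t>0$ if $\eta$ is the difference of two solutions of \eqref{L} in $L^2(X)\cap L^\infty(X)$. Thus $\eta\ge0$, and $\eta=0$ by symmetry.

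For (ii), put $y:=m(u_1)$ and $\omega:=\Lambda\|u_1-u_2\|$, and assume $0<\omega<\varepsilon$. With $\lambda:=1-\omega/\varepsilon$, we can write
\[
w:=(\lambda y-\omega)^+=\lambda y+(1-\lambda)k,\qquad k:=-\frac{\min(\lambda y,\omega)}{1-\lambda}\ge-\varepsilon.
\]
Concavity gives $\Psi(w,u_1)\ge\lambda y$, so $\Psi(w,u_2)\ge(\lambda y-\omega)^+=w$. Hence $w\le M(u_2)=m(u_2)$, and
\[
m(u_1)-m(u_2)\le\Lambda\|u_1-u_2\|\,\big(1+m(u_1)/\varepsilon\big).
\]
For $\omega\le\varepsilon/2$, this implies $m(u_1)\le2m(u_2)+\varepsilon$. So $m$ is locally bounded in $L^\infty(X)$, and the same estimate shows that it is locally Lipschitz continuous. Since $m$ is concave, the convergence follows as in Theorem~\ref{th:Had}.
\end{proof}

The hypotheses of \cite[Theorem~5.4]{CW} imply Assumptions~\ref{ass:st}, \ref{ass:Lip}, and~\ref{ass:strong}. The set of ordinary solutions of \eqref{L} considered there is therefore always the singleton $\{\zeta_0\}$. The semicontinuity condition of that theorem implies \eqref{eq:sc}.

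It remains to consider a maximal solution that is not isolated from below. By \cite[Section~6.1]{CW}, equation \eqref{L} may then reduce to $\zeta=\zeta$. A small additive perturbation restores uniqueness. The final limit in the proof below is the classical argument for derivatives of converging concave functions; cf.\ \cite[Section~24]{Roc}.

\begin{theorem}[derivatives of $M$ without isolation]\label{th:reg}
Let $u,u+h\in U$, $u_t:=u+th$, and $e:=b(u_{1/2})$. Suppose that $\Psi(v_n,u_t)\to\Psi(v,u_t)$ a.e.\ whenever $t\in[0,1]$ and $I(e)\ni v_n\downarrow v\ge0$. Then, for all $\rho>0$ and $t\in(0,1)$, the system
\[
y=\Psi(y,u_t)+\rho e,\qquad\zeta=\Psi'((y,u_t);(\zeta,h))
\]
has exactly one solution $(y_t^\rho,\zeta_t^\rho)\in L^2_+(X)\times I(e)$. There is a countable set $N$ such that $\zeta_t^\rho\to M'(u_t;h)$ in $L^2(X)$ as $\rho\downarrow0$ for all $t\in(0,1)\setminus N$. If Assumption~\ref{ass:Lip} holds and $u\in U_\oplus$, then
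\[
M'(u;h)=\lim_{t\downarrow0,\ t\notin N}\ \lim_{\rho\downarrow0}\zeta_t^\rho\qquad\text{in }L^2(X).
\]
\end{theorem}

\begin{proof}
The map $\Psi+\rho e$ satisfies Assumption~\ref{ass:st}. For $t\in[0,1]$, let $y_t^\rho\ge\rho e$ be its minimal fixed point with parameter $u_t$. Since $u_{1/2}=\frac12(u_t+u_{1-t})$, we have $\Psi(\cdot,u_t)\le2e$. Every subsolution $z$ of the perturbed problem thus satisfies $z\le(2+\rho)e$. In particular, $I(y_t^\rho)=I(e)$, and $y_t^\rho-a(z-y_t^\rho)\ge0$ for small $a>0$. By Lemma~\ref{lem:extra}, the latter function is a supersolution. It therefore lies above $y_t^\rho$, which means $z\le y_t^\rho$.

Consequently, $y_t^\rho$ is the only fixed point, and $M(u_t)\le y_t^{\rho'}\le y_t^\rho$ for $\rho'<\rho$. By the continuity hypothesis, the decreasing limit for $\rho\downarrow0$ solves \eqref{F}. Hence $y_t^\rho\to M(u_t)$ in $L^2(X)$.

Theorem~\ref{th:char}(i), applied to the minimal branch of $\Psi+\rho e$, gives the existence and uniqueness of $\zeta_t^\rho$. For small $s>0$, it also gives
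\[
\frac{y^\rho_{t+s}-y^\rho_t}{s}\le\zeta_t^\rho\le\frac{y^\rho_t-y^\rho_{t-s}}{s}.
\]
Let $N$ be the countable set on which the one-sided derivatives of $t\mapsto M(u_t)$ differ. For $t\notin N$, both bounds tend to $M'(u_t;h)$ in $L^2(X)$ if we let first $\rho\downarrow0$ and then $s\downarrow0$. This proves the first convergence. The second follows from Theorem~\ref{th:Had} and the outer inequalities in \eqref{eq:squeeze}, which hold for every concave curve.
\end{proof}

\section{Applications and examples}\label{sec:6}

\subsection{Two discrete examples}\label{sec:6.1}

In both examples, $U=[0,\infty)$ and $\Psi(v,u)=\min(\Phi(v),u)$. Assumptions~\ref{ass:st} and~\ref{ass:Lip} hold, with $Y$ a single point.

The first example explains the role of $I(y)$. Let $X=\{1,2\}$ with the counting measure and $\Phi(v):=(v_1,\,1+v_1+v_2/2)$. Then
\[
\Sol(u)=\{(a,\min(2+2a,u))\mid0\le a\le u\},\qquad m(u)=(0,\min(2,u)).
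\]
The minimal solution is nonsmooth in $u$, and it is not isolated for $u>0$. At $(m(2),2)$, equation \eqref{L} reads $\zeta_1=\zeta_1$, $\zeta_2=\min(\zeta_1+\zeta_2/2,h)$. This system has a solution for every $\zeta_1\ge0$. In $I(m(2))=\{0\}\times\R$, its only solution is $(0,\min(0,h))=m'(2;h)$.

The second example shows that the exceptional points in Theorem~\ref{th:char} can occur, even under \cite[Assumption~5.1]{CW}. Let $X=\{0,1,2,\dots\}$ and $\mu(\{n\})=2^{-n}$, and define
\[
\Phi(v)_0:=\tfrac14\max\Big(0,\,1+\inf_{n\ge1}v_n\Big),\qquad\Phi(v)_n:=1+\tfrac1n\quad(n\ge1).
\]
This map is nondecreasing, and it is concave on $\{v\ge-1\}$. For $u\ge1$, the unique solution has the components $m(u)_0=1/2$ and $m(u)_n=\min(u,1+1/n)$, $n\ge1$. Hence $m'(1;1)=(0,1,1,\dots)$. For $u=h=1$, equation \eqref{L} requires all components with $n\ge1$ to equal $1$, and the remaining component to equal one quarter of their infimum. Its only solution is $(1/4,1,1,\dots)$. The derivative therefore does not solve \eqref{L}. Condition \eqref{eq:sc} cannot be dropped from Theorem~\ref{th:char}(iii), and the semicontinuity condition cannot be dropped from the last assertion of \cite[Theorem~5.4]{CW}.

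\subsection{Application in impulse control}\label{sec:6.2}

Consider \eqref{eq:imp} on a nonempty bounded open set $\Omega\subset\R^d$. Let $\kappa\ge0$, let $c_0\colon[0,\infty)^d\to[0,\infty)$ be measurable, and let $f\colon\R\to\R$ be nondecreasing, convex, and globally Lipschitz with $f(0)=0$. Vectors are ordered componentwise. Denote by $S(p,u)\in H^1_0(\Omega)$ the solution of the variational inequality in \eqref{eq:imp} when $\Theta(y)$ is replaced by a measurable obstacle $p\ge0$ or by $p=\infty$.

We use the following facts from \cite[Corollary~6.2, Lemma~6.3]{CW}. For $u\in H^{-1}_+(\Omega)$, the map $S$ is well defined, nonnegative, nondecreasing in both arguments, and jointly concave for finite obstacles. Its values are bounded if $u\in L^q_+(\Omega)$ with $q>\max(1,d/2)$. The map $\Theta$ sends $\{v\in L^2(\Omega)\mid v\ge-\kappa\}$ to nonnegative measurable functions, and it is clearly nondecreasing and concave.

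Thus $\Psi(v,u):=S(\Theta(v),u)$ satisfies Assumption~\ref{ass:st} on $U=H^{-1}_+(\Omega)$ with $b(u):=S(\infty,u)$. It satisfies Assumption~\ref{ass:Lip} on $U=L^\infty_+(\Omega)$. Theorems~\ref{th:branch}, \ref{th:Had}, \ref{th:alt}, and~\ref{th:char}(i),(ii) therefore apply on the respective sets for all $\Omega$, $c_0$, and $\kappa\ge0$.

The hypothesis of Theorem~\ref{th:reg} holds as well. If $v_n\downarrow v\ge0$, then $p_n:=\Theta(v_n)\downarrow p:=\Theta(v)$, since a countable infimum commutes with the essential infimum. The functions $S(p_n,u)$ decrease, and testing with $0$ shows that they are bounded in $H^1_0(\Omega)$. So they converge in $L^2(\Omega)$ and weakly in $H^1_0(\Omega)$ to some $y\le p$. Every test function below $p$ is admissible for all $n$, and weak lower semicontinuity gives $y=S(p,u)$.

For $\kappa>0$, more can be said.

\begin{theorem}[impulse control with right-hand sides in $L^q_+(\Omega)$]\label{th:imp}
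Let $\kappa>0$, $\max(1,d/2)<q<\infty$, and $U:=L^q_+(\Omega)$.
\begin{enumerate}
\item For every $u\in U$, problem \eqref{eq:imp} has a unique solution $m(u)$. The map $m\colon U\to L^\infty(\Omega)$ is locally Lipschitz continuous. At every $u\in U$, it is Hadamard directionally differentiable in all directions $h\in\R^+(U-u)$, with convergence in $L^r(\Omega)$ for all $1\le r<\infty$ and weakly-star in $L^\infty(\Omega)$.
\item Suppose in addition that $\Omega$ is convex, that $c_0$ is continuous, and that $c_0(\xi+\eta)\le c_0(\xi)+c_0(\eta)$ for all $\xi,\eta\ge0$. Then, for all $u\in U$ and $h\in\R^+(U-u)$, the derivative $m'(u;h)$ is the unique solution in $L^\infty(\Omega)$ of \eqref{L} at $(m(u),u)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $C_0$ be the space of continuous functions on $\overline\Omega$ that vanish on $\partial\Omega$. The inverse Dirichlet Laplacian $(-\Delta)^{-1}$ is bounded from $L^q(\Omega)$ to $L^\infty(\Omega)$, and it maps into $C_0$ if $\Omega$ is convex \cite[Theorems~8.16, 8.30]{GT}.

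\emph{Step 1: Proof of (i).} We first show that
\begin{equation}\label{eq:SLip}
\|S(p_1,u_1)-S(p_2,u_2)\|_{L^\infty}\le\|p_1-p_2\|_{L^\infty}+C\|u_1-u_2\|_{L^q}
\end{equation}
whenever the right-hand side is finite. Put $y_i:=S(p_i,u_i)$ and
\[
w:=\|p_1-p_2\|_{L^\infty}+(-\Delta)^{-1}|u_1-u_2|\ge0,\qquad z:=(y_1-y_2-w)^+\in H^1_0(\Omega).
\]
The functions $y_1-z$ and $y_2+z$ are admissible in the inequalities for $y_1$ and $y_2$, respectively. Adding these inequalities and using $f(y_1)\ge f(y_2)$ on $\{z>0\}$, we get
\[
\|\nabla z\|_{L^2}^2\le\int_\Omega\big(u_1-u_2-|u_1-u_2|\big)z\,\mathrm dx\le0.
\]
Hence $z=0$, and \eqref{eq:SLip} follows by symmetry. Assumption~\ref{ass:strong} holds with $\varepsilon=\kappa$. Corollary~\ref{cor:strong} and dominated convergence now give (i) and the uniqueness in (ii). It remains to show, under the hypotheses of (ii), that the derivative solves \eqref{L}.

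\emph{Step 2: The solution $y:=m(u)$ belongs to $C_0$, and $\Theta(y)$ is continuous on $\Omega$.} This step is classical. For $0\le v\in C_0$, the essential infimum defining $\Theta(v)(x)$ is the infimum over the open set $\{z\in\Omega\mid z_i>x_i\text{ for all }i\}$. It is therefore upper semicontinuous in $x$. By convexity, this set is dense in the compact set $\{z\in\overline\Omega\mid z\ge x\}$, and the minimum over the latter is lower semicontinuous in $x$. Thus $\Theta(v)$ is continuous on $\Omega$.

The function $b:=S(\infty,u)=(-\Delta)^{-1}(u-f(b))$ belongs to $C_0$, and so does $p:=\min(\Theta(v),b)$. Since $\Psi(v,u)\le b$, we have $\Psi(v,u)=S(p,u)$. Approximate $p$ uniformly by functions $0\le p_n\in C_c^\infty(\Omega)$. The Lewy--Stampacchia inequality \cite[Chapter~5]{Rod} states that $z_n:=S(p_n,u)$ satisfies
\[
\min(u-f(z_n),-\Delta p_n)\le-\Delta z_n\le u-f(z_n).
\]
Hence $\Delta z_n\in L^q(\Omega)$ and $z_n\in C_0$. By \eqref{eq:SLip}, $\Psi(v,u)\in C_0$.

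Following Hanouzet and Joly \cite{HJ}, set $v_0:=0$ and $v_{n+1}:=\Psi(v_n,u)\in C_0$. With $B:=\max(\kappa,\|b\|_{L^\infty})$ and $\theta:=\kappa/B$, concavity gives
\[
\Psi(0,u)\ge S(\kappa,u)\ge\theta S(B,u)=\theta b\ge\theta y.
\]
It follows that $\Psi((1-a)y,u)\ge(1-a(1-\theta))y$ for $a\in[0,1]$. By induction, $0\le y-v_n\le(1-\theta)^ny$ for $n\ge1$. So $v_n\to y$ uniformly, which proves the claim.

\emph{Step 3: Near $y$, the map $\Theta$ only uses values away from the contact set.} Define the open sets
\[
G:=\{x\in\Omega\mid y(x)<\Theta(y)(x)-\kappa/2\},\qquad
G':=\{x\in\Omega\mid y(x)<\Theta(y)(x)-\kappa/4\}.
\]
Subadditivity implies $c_0(z-x)+\Theta(y)(z)\ge\Theta(y)(x)$ for $x,z\in\Omega$ with $z\ge x$. If moreover $z\notin G$, then
\[
\kappa+c_0(z-x)+y(z)\ge\Theta(y)(x)+\kappa/2.
\]
Suppose that $\|v-y\|_{L^\infty}\le\kappa/8$. Then $\Theta(v)(x)\le\Theta(y)(x)+\kappa/8$, while $\kappa+c_0(z-x)+v(z)\ge\Theta(y)(x)+3\kappa/8$ for almost all $z\ge x$ in $\Omega\setminus G$. The essential infimum defining $\Theta(v)(x)$ may therefore be restricted to $z\in G$. For any two such functions $v,\tilde v$, we obtain
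\begin{equation}\label{eq:loc}
\|\Theta(v)-\Theta(\tilde v)\|_{L^\infty(\Omega)}\le\|v-\tilde v\|_{L^\infty(G)}.
\end{equation}

\emph{Step 4: The difference quotients converge uniformly on $G$.} Put $y_t:=m(u+th)$, $\delta_t:=(y_t-y)/t\in C_0$, and $\delta:=m'(u;h)$. By (i), the $\delta_t$ are uniformly bounded for small $t$, and they converge a.e.\ to $\delta$. For small $t\ge0$, we thus have $y_t\le\Theta(y_t)-\kappa/8$ on $G'$, so $-\Delta y_t+f(y_t)=u+th$ in $G'$.

As $f$ is convex and Lipschitz, the functions $F_t:=(f(y_t)-f(y))/t$ are uniformly bounded and converge a.e.\ to $f'(y;\delta)$. They therefore converge in $L^q(\Omega)$, and $w_t:=(-\Delta)^{-1}(h-F_t)$ converges in $C_0$. The functions $r_t:=\delta_t-w_t\in C_0$ are harmonic in $G'$, uniformly bounded, and a.e.\ convergent. By the mean value property, they converge uniformly on compact subsets of $G'$.

The set $E:=\{x\in\Omega\mid y(x)=\Theta(y)(x)-\kappa/2\}$ is such a compact subset, because it is relatively closed in $\Omega$, $y\ge\kappa/2$ on $E$, and $y\in C_0$. Since $\partial G\subset E\cup\partial\Omega$, the maximum principle gives $\sup_G|r_t-r_s|\le\sup_E|r_t-r_s|$, with $\sup\emptyset:=0$. Hence $\delta_t\to\delta$ in $L^\infty(G)$.

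\emph{Step 5: Conclusion.} For small $t>0$, \eqref{eq:SLip} and \eqref{eq:loc} yield
\[
\|Q_t(\delta,h)-\delta_t\|_{L^\infty}
=\frac1t\|\Psi(y+t\delta,u+th)-\Psi(y+t\delta_t,u+th)\|_{L^\infty}
\le\|\delta-\delta_t\|_{L^\infty(G)}.
\]
Letting $t\downarrow0$, we arrive at $D(\delta,h)=\delta$.
\end{proof}

In comparison, \cite[Theorem~6.6]{CW} requires $u$ to be bounded and bounded away from zero, measures perturbations in $L^\infty(\Omega)$, and describes the derivative only through generalized solutions of \eqref{L}. We do not know to what extent the hypotheses on $\Omega$ and $c_0$ in part (ii) can be relaxed.

\subsection{A parabolic QVI}\label{sec:6.3}

Finally, consider the problem from \cite[Section~6.3]{CW}. Let $\Omega$ be a bounded Lipschitz domain, $T>0$, $X:=(0,T)\times\Omega$, $U:=L^\infty_+((0,T)\times\partial\Omega)$, and $\psi\in L^\infty_+(\Omega)$. Let $S(p,u)$ be the weak solution of the obstacle problem for the heat operator with initial value zero, Neumann datum $u$, and upper obstacle $\psi+p$. Let $g\colon\R\to[0,\infty)$ be bounded, Lipschitz, nondecreasing, and concave on $[0,\infty)$. Set $\Phi(v):=w(T)$, where $\partial_tw-\Delta w=g(v)$ with zero initial and Dirichlet data, and put $\Psi(v,u):=S(\Phi(v),u)$.

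\begin{corollary}[derivatives for the parabolic QVI]
In this setting, every solution of \eqref{F} lies on a nondecreasing branch. Every nondecreasing branch $\sigma$, including $m$, is locally Lipschitz continuous from $U_\oplus$ to $L^\infty(X)$ and Hadamard directionally differentiable into $L^r(X)$ for all $1\le r<\infty$. Let $u\in U_\oplus$ and $h\in L^\infty((0,T)\times\partial\Omega)$. If $\sigma=m$, or more generally if $\sigma(u)$ is isolated from below, then $\sigma'(u;h)$ is the unique solution of \eqref{L} in $I(\sigma(u))$. In all cases, Theorem~\ref{th:reg} applies to $M$.
\end{corollary}

\begin{proof}
By \cite[Lemmas~6.7, 6.8]{CW}, $\Psi$ is nonnegative, concave, and nondecreasing in both arguments, and
\[
\|\Psi(v_1,u)-\Psi(v_2,u)\|_{L^\infty(X)}\le C\|v_1-v_2\|_{L^q(X)}
\]
for some finite $q$. Since $\Psi(v,u)\le\|\psi\|_{L^\infty}+T\sup g$, Assumptions~\ref{ass:st} and~\ref{ass:Lip} hold with a constant function $b$. The displayed estimate shows that $\Psi(\cdot,u)$ is continuous along uniformly bounded monotone sequences. Theorems~\ref{th:branch}, \ref{th:Had}, \ref{th:char}(iii), and~\ref{th:reg} now give the assertions.
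\end{proof}

The characterization in \cite[Theorem~6.9(v)]{CW} requires $g$ to be concave on $[-\varepsilon,\infty)$ for some $\varepsilon>0$. This excludes every nonzero $g$ with $g(0)=0$, such as $g(s)=\min(s^+,1)$. The corollary covers these functions.

\end{document}
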